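\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\per}{\mathrm{per}}
\newcommand{\thmtitle}[1]{\textsl{(#1):}}
\newcommand{\remend}{\hfill$\bullet$}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks

\begin{document}

\title{The limits of self-triggering in saddle-point dynamics: optimal
  asymptotic rates under equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
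\maketitle

\begin{abstract}
  This paper asks how much the choice of triggering times can speed up
  a sample-and-hold implementation of saddle-point dynamics. We
  consider equality-constrained problems with a full-row-rank
  constraint matrix and a strongly convex cost whose Hessian is bounded
  and Lipschitz. Primal and dual variables are sampled together.
  Performance is the asymptotic decay exponent per update, in the worst
  case over problems of all dimensions with given bounds on the Hessian
  (with ratio $\kappa\ge4$) and on the singular values of the
  constraints (with ratio $\chi$). First, we determine the best
  exponent up to absolute constants. The lower bound on the number of
  updates applies even to rules that know the problem and its solution.
  The matching rule converges globally and uses only the given bounds
  and the norm of the vector field. Second, in a limit of strong
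  coupling and slow dual modes, we compute the exponent exactly to
  leading order. The gain over a constant stepsize is then an explicit
  function of one parameter. Third, if a constant dual gain is also
  tuned, the best rule needs $\Theta(\kappa\chi)$ updates per digit of
  accuracy, against $\Theta(\kappa\chi^2)$ for periodic sampling. This
  is still a factor $\sqrt\kappa$ above optimal first-order methods.
\end{abstract}

\section{Introduction}

A digital implementation of saddle-point dynamics evaluates the vector
field at discrete times and holds it in between. Cherukuri, Mallada,
Low, and Cort\'es~\cite[Section VI-B]{CMLC} proposed to select these
times from the current state. For Lagrangians of equality-constrained,
strongly convex problems, they proved convergence and ruled out Zeno
behavior. In their simulation, self-triggering also outperformed a
constant and a decaying stepsize. We ask how far any triggering rule can
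improve on that result, and answer the question for the worst-case
asymptotic rate per update.

The answer reflects a conflict between two kinds of modes. A Lagrangian
has no curvature in the multiplier, so the dynamics can have very slow
real modes, which call for long holds. It can also have fast
oscillations, which every long hold amplifies and only very short holds
damp. The best rule balances these two effects.

\subsubsection*{Literature review}

Saddle-point dynamics originates in~\cite{AHU}. Exponential rates for
the class studied here appear in~\cite{QL,OJ}, and~\cite{QL} also
treats a constant stepsize. State-triggered
implementations~\cite{RC,CMLC} follow the Lyapunov-based approach
surveyed in~\cite{HJT} and provide sufficient conditions for
convergence. In other control problems, triggering is known to beat
periodic sampling for some criteria~\cite{AB} and not for
others~\cite{AH}.

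The sampled dynamics is gradient descent-ascent with a common, variable
stepsize. Constant stepsizes are analyzed tightly in~\cite{LCY} for
functions that are strongly convex and strongly concave. Faster methods
use momentum or extrapolation~\cite{ASMLG}, alternating
updates~\cite{LCY}, or primal and dual stepsizes of opposite
signs~\cite{SA}. None of these amounts to a choice of common triggering
times. The optimal complexity of general first-order methods under
affine constraints is found in~\cite{SCKR}.

Acceleration through stepsizes alone goes back to Young~\cite{Young} for
quadratic minimization; see~\cite{AP,LY} for nonquadratic costs.
Following long steps by short stabilizing ones is a known device for
stiff equations~\cite{GK,EJL}. The closest result to ours is that of
Kelner et al.~\cite{KMSSVY}, who give nearly matching bounds for
minimization when the spectrum lies in several real intervals. Our
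weak-coupling regime has a spectrum of this type and recovers their
two-interval scaling. Our main interest is strong coupling, where slow
real modes coexist with nonreal ones. We use classical tools: hard
quadratic problems built from a measure on the spectrum~\cite{Nem},
logarithmic potentials~\cite{DTT,ST}, and eigenvalue enclosures for
saddle-point matrices~\cite{BS}. Averaging the logarithm of the
one-step factor over eigenvalues is also used in~\cite{WZCL} to limit
the benefit of stepsize schedules in min-max problems.

\subsubsection*{Statement of contributions}

Let the Hessian of the cost be Lipschitz with eigenvalues in $[m,M]$,
where $M\ge4m$. Let the constraint matrix have full row rank and
singular values in $[\sigma,S]$. Set
\begin{align}\label{eq:parameters}
  \kappa=\frac Mm,\quad \chi=\frac S\sigma,\quad a=\frac Sm,\quad
  q=\max\Big\{1,\frac{mM}{\sigma^2}\Big\},\quad \ell=1+|\ln a|.
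\end{align}
Here $a$ measures the strength of the coupling and $q$ the slowness of
the dual modes. Our first contribution is that the best rule needs
asymptotically, and in the worst case, on the order of
\begin{align}\label{eq:K}
  K=\begin{cases}
    a\sqrt{(a^2+\kappa)\,q\,\min\{q,\ell\}}, & a\ge1,\\
    \kappa\chi\ell, & a<1,
  \end{cases}
\end{align}
updates to divide the error by $e$. Periodic sampling needs on the order
of $K_\per=(a^2+\kappa)q$. The lower bound holds at every finite
horizon, on a quadratic program whose size grows linearly with the
horizon. The matching rule converges globally for all costs in the
class. Its estimate has a prefactor that does not depend on the
dimension but can be large.

Our second contribution is an exact asymptotic formula. If
$\kappa\le a^2$ and $a,q\to\infty$, the best exponent is
$(1+o(1))\,\Gamma(q/\ln a)/(a^2q)$, where
\begin{align}\label{eq:Gamma}
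  \Gamma(y)=\max_{\epsilon>0}\Big(1-\frac\epsilon y\Big)
  \Big(\sqrt{1+\epsilon}+\epsilon\arsinh\frac1{\sqrt\epsilon}\Big).
\end{align}
A constant stepsize corresponds to replacing $\Gamma$ by $1$. Our third
contribution is that tuning a constant dual gain gives
$\Theta(\kappa\chi)$ updates and no fewer, whereas triggering a
suitably augmented Lagrangian gives $O(\sqrt\kappa\,\chi)$.

\section{Preliminaries}\label{sec:prelims}

This section fixes notation and recalls two potentials on an interval.

\subsection{Notation}

The symbol $\norm\cdot$ stands for the Euclidean norm and the induced
matrix norm, and $\preceq$ for the semidefinite order. The letters $c$
and $C$ without subscripts denote positive absolute constants, which may
change between occurrences. The constants in $O$ and $\Theta$ are also
absolute.

\subsection{Logarithmic potentials and quadrature}

Let $\nu^0$ be the law of $t=\cos\theta$ for $\theta$ uniform on
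$[0,\pi]$, and let $d\nu^1=(1-t)\,d\nu^0$. Both are probability measures
on $[-1,1]$. For real $\xi$, put $g(\xi)=\arcosh\max\{|\xi|,1\}$ and
\begin{align*}
  W(\xi)=\begin{cases}\xi,&|\xi|\le1,\\
  g(\xi)+\sgn(\xi)e^{-g(\xi)},&|\xi|\ge1.\end{cases}
\end{align*}
The integrals of $\ln|\xi-t|$ against $\nu^0$ and $\nu^1$ are
$g(\xi)-\ln2$ and $W(\xi)-\ln2$, respectively. To see this, write
$\xi=(v+1/v)/2$ with $v$ complex and $|v|\ge1$, and integrate the
Fourier series
$\ln|\xi-\cos\theta|=\ln(|v|/2)-2\sum_{k\ge1}\re(v^{-k})\cos(k\theta)/k$.

For an interval $J=[\alpha,\beta]$ with $0<\alpha<\beta$, define
\begin{align*}
  \xi_J(s)=\frac{2s-\alpha-\beta}{\beta-\alpha},\qquad
  \gamma_J=2\artanh\sqrt{\alpha/\beta},
\end{align*}
so that $\xi_J(0)=-\cosh\gamma_J$. Let $\nu_J^i$ be the image of $\nu^i$
under $\xi_J^{-1}$. Subtracting the potentials at $s$ and at $0$ gives,
for real $s$,
\begin{subequations}\label{eq:potentials}
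\begin{align}
  \int\ln|1-s/r|\,d\nu^0_J(r)&=g(\xi_J(s))-\gamma_J,\label{eq:pot0}\\
  \int\ln|1-s/r|\,d\nu^1_J(r)&=W(\xi_J(s))+e^{-\gamma_J}-\gamma_J.
  \label{eq:pot1}
\end{align}
\end{subequations}
Let $J^{-1}=[1/\beta,1/\alpha]$, and let $\omega_J^i$ be the law of
$1/r$ when $r$ has law $\nu^i_{J^{-1}}$. These are probability measures
on $J$. We write
\begin{align*}
  \varphi_J(h)=\int\ln|1-h\lambda|\,d\omega_J^0(\lambda),\qquad
  \psi_J(h)=\int\ln|1-h\lambda|\,d\omega_J^1(\lambda).
\end{align*}
Lemma~\ref{le:potentials} in the appendix bounds both from below.

We also use Gaussian quadrature~\cite{Szego}. Given a finite positive
measure with infinite support in a compact interval, there are $N+1$
nodes in that interval and positive weights that integrate every
polynomial of degree at most $2N+1$ exactly.

\section{Problem statement}\label{sec:problem}

Fix $m>0$, $M\ge4m$, $0<\sigma\le S$, and $L\ge0$. Let $\mathcal F$ be
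the class of Lagrangians
\begin{align*}
  F(x,z)=f(x)+z^\top(Ax-b),
\end{align*}
in any finite dimension, such that $\nabla^2f$ is $L$-Lipschitz and
\begin{align*}
  mI\preceq\nabla^2f(x)\preceq MI\ \text{ for all }x,\qquad
  \sigma^2I\preceq AA^\top\preceq S^2I.
\end{align*}
This quantifies the hypotheses of the convergence theorem
in~\cite[Section VI-B]{CMLC}. Write $w=(x,z)$, let $w_*$ be the unique
saddle point, and set $G(w)=(\nabla f(x)+A^\top z,\;b-Ax)$. The
saddle-point dynamics is $\dot w=-G(w)$. Holding the vector field
between the triggering times $t_k$ yields
\begin{align}\label{eq:sampled}
  w_{k+1}=w_k-h_kG(w_k),\qquad h_k=t_{k+1}-t_k.
\end{align}

A \emph{triggering rule} is any map that assigns a sequence of positive
numbers $h_k$ to each $F\in\mathcal F$ and initial state $w_0$. The rule
\emph{achieves the exponent} $\rho\ge0$ if, for each $R>0$, there is
$C_R$ such that
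\begin{align*}
  \norm{w_k-w_*}\le C_R\,e^{-\rho k}\norm{w_0-w_*}
\end{align*}
for all $k$, all $F\in\mathcal F$, and all $w_0$ with
$\norm{w_0-w_*}\le R$. Let $\rho_*$ be the supremum of the achievable
exponents. Let $\rho_\per$ be the same supremum over rules that use one
fixed value of $h_k$. Our objective is to compute $\rho_*$ and compare
it with $\rho_\per$.

\begin{remark}\thmtitle{Scope of the model}
  {\rm A rule may use the whole history, the function $f$, and the
  saddle point itself. Both criteria of~\cite{CMLC} are therefore
  covered, as is any event-triggered condition checked continuously
  along the trajectory. The restriction is that $x$ and $z$ share one
  clock.}\remend
\end{remark}

Dividing $F$ by $m$ and multiplying each $h_k$ by $m$ changes neither
the iterates nor the quantities~\eqref{eq:parameters}. From now on we
take $m=1$, so that $M=\kappa$, $S=a$, and
$q=\max\{1,\kappa/\sigma^2\}$. Section~\ref{sec:lower} proves the lower
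bound and Section~\ref{sec:upper} attains it. Section~\ref{sec:exact}
computes the exact speed-up and studies the dual gain.

\section{A lower bound for every triggering rule}\label{sec:lower}

We build hard problems from small quadratic blocks. Call
$\lambda\in\mathbb C$ a \emph{mode} if there are a problem in
$\mathcal F$ with $G(w)=Tw$ linear and a unit vector $v$ such that
$\norm{p(T)v}=|p(\lambda)|$ for every real polynomial $p$. Direct sums
of such problems remain in $\mathcal F$. We allow blocks without
constraints, since one can always append a constrained block that starts
at its saddle point. Put
\begin{align*}
  \mu=\min\{1,\,q^{-1}+q^{-2}\},\qquad
  \lambda_0=\tfrac12+i\sqrt{a^2-\tfrac14}\quad(\text{for }a\ge1).
\end{align*}

\begin{lemma}\thmtitle{Modes of the class}\label{le:modes}
  Every point of $\mathcal M=[\mu,\min\{1,a^2\}]\cup[1,\kappa]$ is a
  mode, realized with one primal variable. If $a\ge1$, then $\lambda_0$
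  is a mode, realized with two. If $a<1$, then
  $\mu\le5a^2/(4\kappa\chi^2)\le a^2/2$.
\end{lemma}
\begin{IEEEproof}
  For $\lambda\in[1,\kappa]$, take $f(x)=\lambda x^2/2$ and no
  constraint. Now let $\lambda\in\mathcal M$ with $\lambda<1$, so that
  $q=\kappa/\sigma^2$. The problem $f(x)=\eta x^2/2$, $A=s$, $b=0$ has
  characteristic equation $\lambda^2-\eta\lambda+s^2=0$. We thus need
  $s\in[\sigma,a]$ with $\eta=\lambda+s^2/\lambda\in[1,\kappa]$. At
  $s=a$ we have $\eta\ge1$. At $s=\sigma$ we have $\eta\le\kappa$,
  because $\kappa\ge4$ gives
  \begin{align*}
    \lambda(\kappa-\lambda)\ge\mu(\kappa-\mu)
    \ge\sigma^2\Big(1+\frac1q\Big)\Big(1-\frac1{2q}\Big)\ge\sigma^2 .
  \end{align*}
  A suitable $s$ exists by continuity, and we let $v$ be an eigenvector.

  For $\lambda_0$, take $f(x)=\norm x^2/2$ on $\real^2$, $A=aI$, and
  $b=0$. Identify $\real^2$ with $\mathbb C$. Then $T$ is a
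  complex-linear map of $\mathbb C^2$ with eigenvalue $\lambda_0$, and
  we again let $v$ be an eigenvector. Finally, if $a<1$, then
  $q=\kappa\chi^2/a^2\ge4$, which gives the bound on $\mu$.
\end{IEEEproof}

The next result reduces the search for a hard problem to an inequality
in one variable.

\begin{proposition}\thmtitle{From a measure to a hard
  problem}\label{pr:measure}
  Let $\omega=\omega^0_J+\zeta_0\delta_{\lambda_0}+\zeta_1\omega^1_{J'}$,
  where $J,J'\subset\mathcal M$ are intervals, $\zeta_0,\zeta_1\ge0$,
  and $\zeta_0=0$ if $a<1$. Suppose that, for some $\rho\ge0$,
  \begin{align*}
    \Phi(h):=\int\ln|1-h\lambda|\,d\omega(\lambda)\ge-\rho
    \qquad\text{for all }h>0 .
  \end{align*}
  Then, for every $N$, there are a quadratic problem in $\mathcal F$
  with at most $2N+4$ primal variables and a state $w_0\ne w_*$ such
  that, for all real $h_0,\dots,h_{N-1}$,
  \begin{align}\label{eq:lower}
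    \norm{w_k-w_*}\ge e^{-\rho k}\norm{w_0-w_*},\qquad 0\le k\le N.
  \end{align}
  In particular, $\rho_*\le\rho$.
\end{proposition}
\begin{IEEEproof}
  Replace each of the two interval measures by its Gaussian quadrature
  with $N+1$ nodes. For each atom of the resulting measure, take the
  block of Lemma~\ref{le:modes} and start it at $v$ times the square
  root of the mass of the atom. The direct sum has $w_*=0$. With
  $p_k(\lambda)=\prod_{i<k}(1-h_i\lambda)$, exactness of the quadrature
  gives $\norm{w_k}^2=\int|p_k|^2d\omega$ for $k\le N$. Let
  $Z=\norm{w_0}^2\ge1$ be the total mass. By Jensen's inequality,
  \begin{align*}
    \ln\frac{\norm{w_k}}{\norm{w_0}}\ge\frac1Z\int\ln|p_k|\,d\omega
    =\frac1Z\sum_{i<k}\Phi(h_i)\ge-\rho k .
  \end{align*}
  Here we used that $\Phi(h)\ge0$ for $h\le0$. The last claim follows by
  letting $N\to\infty$, since $Z$ does not depend on $N$.
\end{IEEEproof}

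\begin{theorem}\thmtitle{Lower bound on the number of
  updates}\label{th:lower}
  Let $K$ be given by~\eqref{eq:K}. For every $N$, there are a quadratic
  problem in $\mathcal F$ with at most $2N+4$ primal variables and a
  state $w_0\ne w_*$ for which every choice of real stepsizes
  satisfies~\eqref{eq:lower} with $\rho=1000/K$. Hence
  $\rho_*\le1000/K$.
\end{theorem}
\begin{IEEEproof}
  We exhibit a measure for Proposition~\ref{pr:measure}.

  \textbf{Case 1: $a\ge1$.} Here $\mathcal M=[\mu,\kappa]$. Let
  $\beta=\max\{2\mu,1/\ell\}\le2$, $J=[\mu,\beta]$, and
  $s=\gamma_J\beta$. We have $\mu\le2/q$ and
  $1/\ell\le\beta\le4/\min\{q,\ell\}$. Lemma~\ref{le:potentials} then
  gives
  \begin{align}\label{eq:slow}
    \varphi_J(h)\ge-s\min\{h,\ell\},\qquad
    s\le4\sqrt{\mu\beta}\le\frac{4\sqrt8}{\sqrt{q\min\{q,\ell\}}}.
  \end{align}
  The oscillatory mode contributes
  \begin{align*}
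    \varphi_0(h):=\ln|1-h\lambda_0|=\tfrac12\ln(1-h+a^2h^2).
  \end{align*}
  Since $1-h+h^2\ge1/(1+h)$, we have $\varphi_0(h)\ge-h/2$ for all
  $h>0$. For $h\ge2/a^2$,
  \begin{align*}
    1-h+a^2h^2\ge1+a^2h^2/2\ge1+h .
  \end{align*}
  If in addition $h\le1$, this gives $\varphi_0(h)\ge h/3$. If instead
  $h\ge1$, it gives $\varphi_0(h)\ge\frac12\ln(1+a^2/2)\ge\ell/5$. The
  last inequality holds at $a=1$, and its left side has derivative at
  least $1/3$ with respect to $\ln a$. Thus
  $5\varphi_0(h)\ge\min\{h,\ell\}$ for $h\ge2/a^2$. Together
  with~\eqref{eq:slow}, these bounds yield
  \begin{align}\label{eq:slow-osc}
    \varphi_J(h)+5s\,\varphi_0(h)\ge-4s\min\{h,2/a^2\}
    \qquad\text{for all }h>0.
  \end{align}

  Take $\zeta_0=5s$. If $\kappa\le2a^2$, take $\zeta_1=0$, so that
  $\Phi\ge-8s/a^2$. Otherwise take $J'=[a^2,\kappa]$ and
  $\zeta_1=8s/a^2$. By Lemma~\ref{le:potentials},
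  \begin{align*}
    \psi_{J'}(h)\ge\ln(1+a^2h)-\frac{9a}{\sqrt\kappa}
    \ge\frac{a^2}2\min\{h,2/a^2\}-\frac{9a}{\sqrt\kappa},
  \end{align*}
  and~\eqref{eq:slow-osc} gives $\Phi\ge-72s/(a\sqrt\kappa)$. In both
  situations,
  \begin{align*}
    \Phi\ge-\frac{72\sqrt{3/2}\;s}{a\sqrt{a^2+\kappa}}
    \ge-\frac{288\sqrt{12}}K\ge-\frac{1000}K .
  \end{align*}

  \textbf{Case 2: $a<1$.} Let $J=[\mu,a^2]$, $J'=[1,\kappa]$, and
  $\zeta_1=2\gamma_J/\ell$. Lemmas~\ref{le:modes}
  and~\ref{le:potentials} give $\gamma_J\le5/(\sqrt\kappa\,\chi)$ and
  \begin{align*}
    \varphi_J(h)\ge-\gamma_J\min\{a^2h,1\},\qquad
    \psi_{J'}(h)\ge\ln(1+h)-9/\sqrt\kappa .
  \end{align*}
  By concavity, $\ln(1+h)\ge\ln(1+a^{-2})\min\{a^2h,1\}$. Moreover,
  $\ln(1+a^{-2})\ge\max\{\ln2,2|\ln a|\}\ge\ell/2$. Therefore
  $\Phi\ge-9\zeta_1/\sqrt\kappa\ge-90/K$.
\end{IEEEproof}

\begin{remark}\thmtitle{Comparison with the literature}
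  {\rm The standard estimate $|1-h\lambda_0|^2\ge1-1/(4a^2)$ alone gives
  order $a^2$ updates. The Chebyshev bound on $[\mu,\kappa]$ alone gives
  order $\sqrt{\kappa q}$. Theorem~\ref{th:lower} shows that the costs
  of oscillatory and slow modes multiply. For $\kappa\le a^2$ and
  $q\ge\ell$, the bound is of order $a^2\sqrt{q\ell}$. The hard problem
  needs many real modes because a rule that knows a real mode $\lambda$
  can remove it with the single step $h=1/\lambda$.}\remend
\end{remark}

\section{Triggering rules that attain the lower bound}\label{sec:upper}

Our rule samples periodically until the vector field is small, and then
repeats a fixed cycle of stepsizes. We treat the two phases in turn.

\subsection{Periodic sampling}

The next proof uses a quadratic Lyapunov function with a cross term, as
in~\cite{QL} and~\cite[Section VI-A]{CMLC}. We give the cross term two
parts in order to get the right order in all parameters.

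\begin{proposition}\thmtitle{Rate of periodic sampling}\label{pr:periodic}
  Let $h_\per=1/(20(a^2+\kappa))$. For every $F\in\mathcal F$ and
  every $w_0$, the iteration~\eqref{eq:sampled} with $h_k=h_\per$
  satisfies
  \begin{align*}
    \norm{w_k-w_*}\le2e^{-k/(400K_\per)}\norm{w_0-w_*}.
  \end{align*}
  Moreover, $\norm{w-w_*}\le10q\norm{G(w)}$ for all $w$, and
  $1/(400K_\per)\le\rho_\per\le12/K_\per$.
\end{proposition}
\begin{IEEEproof}
  Translate so that $w_*=0$. Then $G(w)=(Hx+u,-Ax)$, where $u=A^\top z$
  and $H=\int_0^1\nabla^2f(tx)\,dt$. Put $\eta=x^\top Hx$, so that
  $\norm x^2\le\eta$ and $\norm{Hx}^2\le\kappa\eta$. Define
  \begin{align*}
    \epsilon_1=\frac1{4q},\quad\epsilon_2=\frac1{4(a^2+\kappa)},\quad
    E=\epsilon_1A^\top(AA^\top)^{-1}+\epsilon_2A^\top,\quad
    V(w)=\norm w^2+2x^\top Ez.
  \end{align*}
  Since $q\ge\sqrt\kappa/\sigma$, we have
  $\norm E\le\epsilon_1/\sigma+\epsilon_2a\le1/4$. Hence
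  $\frac34\norm w^2\le V(w)\le\frac54\norm w^2$. The inner product
  associated with $V$ satisfies
  \begin{align*}
    \langle w,G(w)\rangle_V=\eta+\epsilon_1\norm z^2+\epsilon_2\norm u^2
    -x^\top EAx+(Hx)^\top Ez .
  \end{align*}
  We bound the last two terms by
  $x^\top EAx\le(\epsilon_1+\epsilon_2a^2)\eta$ and
  \begin{align*}
    |(Hx)^\top Ez|\le\frac{\epsilon_1}2\Big(\norm z^2
    +\frac{\kappa\eta}{\sigma^2}\Big)
    +\frac{\epsilon_2}2(\norm u^2+\kappa\eta).
  \end{align*}
  It follows that
  \begin{align*}
    \langle w,G(w)\rangle_V\ge\Delta:=\frac38\eta
    +\frac{\epsilon_1}2\norm z^2+\frac{\epsilon_2}2\norm u^2
    \ge\frac{\norm w^2}{8q}.
  \end{align*}
  The Cauchy--Schwarz inequality now gives $\norm w\le10q\norm{G(w)}$.
  Further,
  $\norm{G(w)}^2\le2(a^2+\kappa)\eta+2\norm u^2\le4\Delta/\epsilon_2$.
  For $h=h_\per=\epsilon_2/5$, we conclude that
  \begin{align*}
    V(w-hG(w))\le V(w)-2h\Delta+\frac{5h^2\Delta}{\epsilon_2}
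    =V(w)-h\Delta\le\Big(1-\frac1{200K_\per}\Big)V(w).
  \end{align*}
  This proves the decay estimate.

  Conversely, let a constant step $h$ achieve a positive exponent. The
  mode $\kappa$ forces $h<2/\kappa$. If $a\ge1$, the mode $\lambda_0$
  forces $h<1/a^2$. Thus $h\le3/(a^2+\kappa)$ and $h\mu\le1/2$. On the
  mode $\mu$, the exponent is $-\ln(1-h\mu)\le2h\mu\le12/K_\per$.
\end{IEEEproof}

\subsection{Cycles of short and long holds}

Given positive numbers $\bar h_1,\dots,\bar h_n$ and $\delta$, the
\emph{cyclic rule} uses $h_\per$ until $\norm{G(w_k)}\le\delta$ for the
first time. From then on, it repeats $\bar h_1,\dots,\bar h_n$. Its rate
is governed by the size of $p(\lambda)=\prod_i(1-\bar h_i\lambda)$ on
the compact set
\begin{align}\label{eq:Sigma}
  \Sigma=\begin{cases}
    [1/q,\kappa]\cup\Sigma_{\rm osc}, & a>1/4,\\
    [1/q,2a^2]\cup[1/2,\kappa], & a\le1/4,
  \end{cases}
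  \qquad
  \Sigma_{\rm osc}=\{\lambda:\re\lambda\ge\tfrac12,\ |\lambda|\le a\}.
\end{align}

\begin{proposition}\thmtitle{Exponent of a cyclic rule}\label{pr:cycle}
  If $\rho>0$ and $\max_\Sigma|p|<e^{-n\rho}$, then there is $\delta>0$,
  depending only on $\rho$, the cycle, and the constants defining
  $\mathcal F$, for which the cyclic rule achieves the exponent $\rho$.
\end{proposition}
\begin{IEEEproof}
  Let $w_*=0$ and let $T$ be the Jacobian of $G$ at $0$. Choose $\theta$
  with $\max_\Sigma|p|<\theta<e^{-n\rho}$. Choose a contour in
  $\{|p|<\theta\}\setminus\Sigma$ that winds once around each point of
  $\Sigma$. By Lemma~\ref{le:spectrum}, the eigenvalues of $T$ lie in
  $\Sigma$, and the resolvent of $T$ is bounded on the contour uniformly
  over $\mathcal F$. Cauchy's formula gives
  $\norm{p(T)^j}\le C_1\theta^j$ for all $j$. Here and below, the
  constants do not depend on $F$. Fix $j$ such that
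  $C_1\theta^j\le e^{-jn\rho}/2$.

  We have $\norm T\le\kappa+a$, $\norm{G(w)}\le(\kappa+a)\norm w$, and
  $\norm{G(w)-Tw}\le L\norm w^2/2$. Run the cycle $j$ times from $w$. By
  induction over these $jn$ steps, all intermediate states have norm at
  most $C_2\norm w$, and the final state is within $C_3\norm w^2$ of
  $p(T)^jw$. Choose $\delta$ with $10q\delta C_3\le e^{-jn\rho}/2$.
  Then each block of $jn$ steps that starts with $\norm w\le10q\delta$
  contracts the norm by a factor $e^{-jn\rho}$.

  By Proposition~\ref{pr:periodic}, the second phase starts in this
  ball. For $\norm{w_0}\le R$, it starts after at most $k_R$ steps, with
  $k_R$ independent of $F$, and $\norm{w_k}\le2\norm{w_0}$ until then.
  The claim follows with $C_R=2C_2e^{\rho(k_R+jn)}$.
\end{IEEEproof}

\begin{theorem}\thmtitle{Optimal exponent up to absolute
  constants}\label{th:upper}
  Some cyclic rule achieves the exponent $c/K$ on $\mathcal F$, with all
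  inter-event times at least $c/(a^2+\kappa)$. Consequently,
  $\rho_*=\Theta(1/K)$.
\end{theorem}
\begin{IEEEproof}
  By Proposition~\ref{pr:cycle} and Theorem~\ref{th:lower}, it suffices
  to find $p$ of degree at most $CK$, with $p(0)=1$, all zeros in
  $(0,C(a^2+\kappa)]$, and $|p|\le1/2$ on $\Sigma$. We build it from the
  polynomials $D_{n,\Lambda}$ of Lemma~\ref{le:chebyshev}.

  For the short steps, let $\bar a=\max\{a,1\}$. Let $n_2\ge1$ be the
  least integer with $\Lambda_2:=(2n_2+1)^2\bar a^2\ge\kappa$, and put
  $D_2=D_{n_2,\Lambda_2}$. Then $n_2\le C\sqrt{a^2+\kappa}/\bar a$ and
  $\Lambda_2\le C(a^2+\kappa)$. For $j\ge2$, Lemma~\ref{le:chebyshev}
  gives
  \begin{subequations}\label{eq:short}
  \begin{align}
    |D_2(\lambda)|^{-j}&\ge\Big(1+\frac\lambda{4\bar a^2}\Big)^{j/2}
    \ge1+\frac{j\lambda}{8\bar a^2}&&\text{on }[0,\kappa],
    \label{eq:short-real}\\
    |D_2(\lambda)|^{-j}&\ge e^{j/(32a^2)}
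    &&\text{on }\Sigma_{\rm osc},\text{ if }a\ge1.\label{eq:short-osc}
  \end{align}
  \end{subequations}

  For the long steps, given $\Lambda_1\in(1/q,1/2]$, let $n_1$ be the
  least positive integer with $(2n_1+1)^2\ge12q\Lambda_1$, and put
  $D_1=D_{n_1,\Lambda_1}$. Then $n_1\le C\sqrt{q\Lambda_1}$. We have
  $|D_1|\le1/2$ on $[1/q,\Lambda_1]$ and
  $|D_1(\lambda)|\le(8|\lambda|/\Lambda_1)^{n_1}$ on the rest of
  $\Sigma$. Hence $p=D_1D_2^{jn_1}$ satisfies $|p|\le1/2$ on $\Sigma$
  provided that
  \begin{align}\label{eq:repair}
    |D_2(\lambda)|^{-j}\ge16|\lambda|/\Lambda_1
    \qquad\text{on }\Sigma\setminus[1/q,\Lambda_1].
  \end{align}
  Its degree is at most $2jn_1n_2$.

  \textbf{Case 1: $a\ge1$ and $q\le2\ell$.} No long steps are needed.
  By~\eqref{eq:short}, $p=D_2^j$ with $j=\lceil24a^2q\rceil$ satisfies
  $|p|\le1/2$ on $\Sigma$. Its degree is at most
  $Caq\sqrt{a^2+\kappa}\le CK$.

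  \textbf{Case 2: $a\ge1$ and $q>2\ell$.} Take $\Lambda_1=1/(2\ell)$ and
  $j=\lceil256a^2\ell\rceil$. The bounds~\eqref{eq:short} are at least
  $32\ell\lambda$ and $e^{8\ell}\ge32\ell a$, respectively,
  so~\eqref{eq:repair} holds. The degree is at most
  $Ca\ell\sqrt{q/\ell}\sqrt{a^2+\kappa}=CK$.

  \textbf{Case 3: $a\le1/4$.} Take $\Lambda_1=2a^2$ and
  $j=\lceil64\ell\rceil$. For $\lambda\in[1/2,\kappa]$,
  \eqref{eq:short-real} gives
  \begin{align*}
    |D_2(\lambda)|^{-j}\ge(1+\lambda/4)^{32}(9/8)^{32|\ln a|}
    \ge8\lambda/a^2,
  \end{align*}
  which is~\eqref{eq:repair}. Since $qa^2=\kappa\chi^2$, the degree is
  at most $C\ell\kappa\chi=CK$.

  \textbf{Case 4: $1/4<a<1$.} Use the polynomial constructed for $a=1$
  with the same $\kappa$ and $\sigma$, whose set $\Sigma$ is larger. Its
  degree is at most $C\sqrt{\kappa q}\le C\kappa\chi\le CK$.
\end{IEEEproof}

For $a\ge1$, Proposition~\ref{pr:periodic} and Theorem~\ref{th:upper}
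give
\begin{align*}
  \frac{\rho_*}{\rho_\per}
  =\Theta\bigg(\sqrt{\Big(1+\frac\kappa{a^2}\Big)
  \max\Big\{1,\frac q\ell\Big\}}\bigg).
\end{align*}
In this range, periodic sampling is optimal up to a constant exactly
when $\kappa=O(a^2)$ and $q=O(\ell)$.

\begin{example}\thmtitle{Agreement along a path}
  {\rm Let $A$ encode the constraints $x_i=x_{i+1}$ for $n$ agents, and
  let $m=1$ and $M=4$. We can take $S=2$ and $\sigma=2\sin(\pi/(2n))$.
  Then $K=\Theta(n)$, so the cyclic rule asymptotically needs $O(n)$
  updates per digit. For $f(x)=\norm x^2/2$ and large $n$, the matrix
  $T$ has the eigenvalue $1$ and an eigenvalue in $(0,2\sigma^2]$. Any
  constant stepsize therefore needs at least $cn^2$ updates per digit
  from some initial state.}\remend
\end{example}

\begin{remark}\thmtitle{Comparison with the rule of~\cite{CMLC}}
  {\rm For $m=1$, the rule of~\cite[Section VI-B]{CMLC} that does not
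  use the optimizer has steps at most
  $1/(40\kappa^4(\kappa^2+\norm A^2))$. In their notation, this follows
  from $\tilde\lambda_m\le\beta_1/2$ and
  $\xi\ge4\sqrt3\,\beta_1\kappa^4$. On a problem with $\norm A=a$
  started in the mode $\mu$, it needs at least
  $c\kappa^4(\kappa^2+a^2)q$ updates per digit. Theorem~\ref{th:upper}
  lowers this to the optimal order, with a minimum inter-event time that
  does not depend on the initial state. In exchange, the error may grow
  substantially within a cycle.}\remend
\end{remark}

\section{Exact speed-up and the role of the dual gain}\label{sec:exact}

We now sharpen the result where the oscillatory modes limit the short
steps, and then consider changes to the dynamics itself.

\subsection{Exact speed-up under strong coupling}

\begin{theorem}\thmtitle{Exact asymptotics of the optimal
  exponent}\label{th:exact}
  Along any sequence of classes $\mathcal F$ with $4\le\kappa\le a^2$,
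  $a\to\infty$, and $q\to\infty$,
  \begin{align*}
    \rho_*=(1+o(1))\,\frac{\Gamma(q/\ln a)}{a^2q},
  \end{align*}
  where $\Gamma$ is defined in~\eqref{eq:Gamma}.
\end{theorem}
\begin{IEEEproof}
  Let $y=q/\ln a$, which need not converge. For $\epsilon>0$, write
  \begin{align*}
    P=\sqrt{1+\epsilon},\qquad
    \gamma=2\arsinh(\epsilon^{-1/2})=2\artanh(1/P),\qquad
    Q=P+\epsilon\gamma/2 .
  \end{align*}
  Since $dQ/d\epsilon=\gamma/2$, the derivative of $(1-\epsilon/y)Q$ has
  the sign of $y-2\epsilon-2P/\gamma$. The quantity
  $2\epsilon+2P/\gamma$ increases from $0$ to $\infty$. So the maximizer
  in~\eqref{eq:Gamma} is unique, and we fix $\epsilon$ to be this
  maximizer. Then $2P+\gamma y=4Q$ and
  \begin{align}\label{eq:stationary}
    y=2\epsilon+\frac{2P}\gamma,\qquad
    \Gamma(y)=\Big(1-\frac\epsilon y\Big)Q
    =\frac{(2P+\gamma y)^2}{8\gamma y}.
  \end{align}
  In particular, $\epsilon/y\le1/2$ and $P/(\gamma y)\le1/2$. As
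  $\gamma\ge2/P$, we also have $y\le3(1+\epsilon)$.

  \textbf{Step 1: no rule is faster.} Let $\beta=(1+\epsilon)\mu$ and
  $J=[\mu,\beta]$, so that $\gamma_J=\gamma$. We have
  $\mu=(1+o(1))/q$ and $\beta\le2/q+1/\ln a\to0$, so eventually
  $J\subset\mathcal M$. Apply Proposition~\ref{pr:measure} with
  $\zeta_0=\gamma/\ln a=\gamma y/q$ and $\zeta_1=0$.

  For $h\ge1$, we have $\varphi_0(h)\ge\ln a$ and
  $\varphi_J(h)\ge-\gamma$, so $\Phi(h)\ge0$. For $h\le1$, use
  $\ln(1-h\lambda)\ge-h\lambda/(1-\beta)$ on $J$. The mean of
  $\omega^0_J$ is $\mu P$ by Lemma~\ref{le:potentials}, and therefore
  \begin{align*}
    \frac{\Phi(h)}{\zeta_0}\ge\varphi_0(h)-sh,\qquad
    s:=\frac{\mu P}{(1-\beta)\zeta_0}=(1+o(1))\frac P{\gamma y}
    \le\frac12+o(1).
  \end{align*}
  If $4/a^2\le h\le1$, then
  $\varphi_0(h)\ge\frac12\ln(1+3h)\ge h\ln2$, so eventually
  $\Phi(h)\ge0$. If $h=t/a^2$ with $0<t\le4$, then, uniformly in $t$,
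  \begin{align*}
    a^2\big(\varphi_0(h)-sh\big)=\frac{t^2-t}2-st+o(1)
    \ge-\frac12\Big(s+\frac12\Big)^2+o(1).
  \end{align*}
  Since $(s+1/2)^2\ge1/4$, the additive error is also a relative one.
  By~\eqref{eq:stationary},
  \begin{align*}
    \rho_*\le(1+o(1))\frac{\gamma y}{2a^2q}
    \Big(\frac P{\gamma y}+\frac12\Big)^2
    =(1+o(1))\frac{\Gamma(y)}{a^2q}.
  \end{align*}

  \textbf{Step 2: a matching distribution of steps.} Fix
  $\theta\in(0,1)$ and set
  \begin{align*}
    h=\frac{(1-\theta)(1-\epsilon/y)}{a^2},\qquad
    J=\Big[\frac1q,\frac{1+\epsilon}q\Big],\qquad
    \zeta=\frac{h\epsilon}{2q}=o(1).
  \end{align*}
  Give mass $1$ to the short step $h$, and mass $\zeta$ to the long
  steps $1/r$, where $r$ has law $\nu_J^1$. Their joint effect on a mode
  $\lambda$ is
  \begin{align*}
    U(\lambda)=\ln|1-h\lambda|+\zeta\int\ln|1-\lambda/r|\,d\nu^1_J(r).
  \end{align*}

  For $\lambda\in[1/q,\kappa]$, we have $h\lambda<1$ and
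  $\xi_J(\lambda)=2q\lambda/\epsilon-\cosh\gamma\ge-1$. Also
  $W(\xi)\le\xi$ for $\xi\ge-1$, because
  $\xi-W(\xi)=\sinh g(\xi)-g(\xi)$ there. Using~\eqref{eq:pot1} and
  $\sinh\gamma=2P/\epsilon$, we get
  \begin{align*}
    U(\lambda)\le-h\lambda+\zeta\Big(\frac{2q\lambda}\epsilon
    -\sinh\gamma-\gamma\Big)=-\frac{hQ}q .
  \end{align*}

  For $\lambda\in\Sigma_{\rm osc}$, the short step gives
  \begin{align*}
    \ln|1-h\lambda|\le-\frac h2(1-a^2h)
    \le-\frac h2\Big(\frac\epsilon y+\frac\theta2\Big).
  \end{align*}
  For the long steps, eventually $|1-\lambda/r|\le2a/r$. With
  $t=\xi_J(r)$, the bound $y\le3(1+\epsilon)$ gives
  \begin{align*}
    r\ge\frac{1+\epsilon}q\cdot\frac{1+t}2\ge\frac{1+t}{6\ln a}.
  \end{align*}
  Since $\ln(1+t)$ is $\nu^1$-integrable, the long steps contribute at
  most $\zeta(1+o(1))\ln a=(1+o(1))h\epsilon/(2y)$. Hence
  $U\le-h(\theta/4-o(1))$ on $\Sigma_{\rm osc}$. Finally,
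  $Q/q\le2\sqrt{1+y}/q\to0$. So eventually $U\le-hQ/q$ on all of
  $\Sigma$.

  \textbf{Step 3: passage to a finite cycle.} Fix a class far enough
  along the sequence. Let $\varpi$ be the distribution of steps above,
  normalized to mass one, and let $0<\rho<hQ/(q(1+\zeta))$. The
  continuous functions
  \begin{align*}
    U_j(\lambda)=\int\max\{\ln|1-h'\lambda|,-j\}\,d\varpi(h')
  \end{align*}
  decrease pointwise to $U/(1+\zeta)$, which is less than $-\rho$ on
  $\Sigma$. By compactness, $\max_\Sigma U_j<-\rho$ for some $j$.
  Approximate $\varpi$ weakly by uniform distributions on finite lists
  $\bar h_1,\dots,\bar h_n$ in its compact support. The integrand of
  $U_j$ is jointly continuous, so the integrals converge uniformly on
  $\Sigma$. Some list therefore satisfies $\max_\Sigma|p|<e^{-n\rho}$.
  Proposition~\ref{pr:cycle} gives
  \begin{align*}
    \rho_*\ge\frac{hQ}{q(1+\zeta)}
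    =(1-\theta)(1-o(1))\frac{\Gamma(y)}{a^2q}.
  \end{align*}
  Since $\theta$ is arbitrary, the result follows.
\end{IEEEproof}

\begin{remark}\thmtitle{Interpretation of $\Gamma$}
  {\rm In this regime, the modes $\lambda_0$ and $\mu$ limit a constant
  step to the exponent $(1+o(1))/(a^2q)$. The cycle consisting of the
  single step $(1-\theta)/a^2$ approaches this value as $\theta\to0$. So
  $\Gamma$ is the factor gained by varying the inter-event times.
  From~\eqref{eq:stationary},
  \begin{align*}
    \lim_{y\to0}\Gamma(y)=1,\qquad
    \Gamma(y)\sim\frac4{3\sqrt3}\sqrt y\quad\text{as }y\to\infty .
  \end{align*}
  For instance, $\Gamma(1)\approx1.13$ and $\Gamma(100)\approx7.7$. For
  large $y$, the short step in the proof is close to $2/(3a^2)$. This is
  longer than the step $1/(2a^2)$ that damps the oscillation
  fastest.}\remend
\end{remark}

\subsection{Dual gain and augmentation}

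A common modification is $\dot z=\vartheta(Ax-b)$ with a constant gain
$\vartheta>0$. In the variable $z/\sqrt\vartheta$, this is the original
dynamics with $(A,b)$ multiplied by $\sqrt\vartheta$. The gain thus
makes $a$ a free parameter and leaves $\kappa$ and $\chi$ unchanged. The
change of variables does not affect exponents.

\begin{corollary}\thmtitle{Best constant gain}\label{co:gain}
  Optimizing over the constant dual gain gives
  \begin{align*}
    \sup_{\vartheta>0}\rho_*=\Theta\Big(\frac1{\kappa\chi}\Big),\qquad
    \sup_{\vartheta>0}\rho_\per=\Theta\Big(\frac1{\kappa\chi^2}\Big).
  \end{align*}
  These orders are attained at $a=1$ and $a=\sqrt\kappa\,\chi$,
  respectively.
\end{corollary}
\begin{IEEEproof}
  We have $a^2q=\max\{a^2,\kappa\chi^2\}$. Hence $K\ge\kappa\chi$ and
  $K_\per\ge\kappa\chi^2$ for every $a$. At the stated values,
  $K\le2\kappa\chi$ and $K_\per\le2\kappa\chi^2$.
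\end{IEEEproof}

Each update multiplies once by $A$ and once by $A^\top$. Optimal
first-order methods need $\Theta(\sqrt\kappa\,\chi)$ such products per
digit~\cite{SCKR}, where the symbol $\chi$ denotes the square of ours.
By Corollary~\ref{co:gain}, no triggering rule and constant gain reach
this order for large $\kappa$. The order is reached if the Lagrangian is
augmented so that the oscillatory modes disappear.

\begin{proposition}\thmtitle{Triggering an augmented Lagrangian}
  Let $\vartheta=\kappa/\sigma^2$. For each $F\in\mathcal F$, use the
  dual gain $\vartheta$ and add $\frac\vartheta2\norm{Ax-b}^2$ to $f$.
  Then some cyclic rule achieves the exponent $c/(\sqrt\kappa\,\chi)$.
\end{proposition}
\begin{IEEEproof}
  After rescaling, the constraint matrix is $B=\sqrt\vartheta A$, with
  $\kappa I\preceq BB^\top\preceq\kappa\chi^2I$. The Hessian of the cost
  is $H+B^\top B$, with $I\preceq H\preceq\kappa I$. The problem lies in
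  a class of the same type with $M=2\kappa\chi^2$, so
  Proposition~\ref{pr:periodic} applies.

  We repeat the argument of Lemma~\ref{le:spectrum}, in its notation.
  Since $Bx=-\lambda z+o(1)$, identity~\eqref{eq:balance} becomes
  $\eta X+|\lambda|^2Z=\lambda X+\bar\lambda Z$. For nonreal $\lambda$,
  this gives $X=Z$ and $|\lambda-1|^2=1-\eta\le0$, which is impossible.
  So $\lambda\in[0,2\kappa\chi^2]$. If $\lambda<1/2$, then
  $(H-\lambda I)x+(1-\lambda)B^\top z=o(1)$. Hence $Z>0$ and
  $\lambda z=(1-\lambda)B(H-\lambda I)^{-1}B^\top z+o(1)$. This forces
  $\lambda\ge1-\lambda$, a contradiction.

  The proof of Proposition~\ref{pr:cycle} therefore applies with
  $[1/2,2\kappa\chi^2]$ in place of $\Sigma$. By
  Lemma~\ref{le:chebyshev}, $|D_{n,2\kappa\chi^2}|\le1/2$ on this
  interval once $(2n+1)^2\ge48\kappa\chi^2$.
\end{IEEEproof}

\section{Conclusions}

We have determined, up to absolute constants, the best worst-case
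asymptotic rate per update of synchronously triggered saddle-point
dynamics on the class $\mathcal F$. Under strong coupling and slow dual
modes, we have also found its exact leading term. With the best constant
gain, triggering saves a factor of order $\chi$ over periodic sampling.
Removing the remaining factor $\sqrt\kappa$ requires a change of the
dynamics or of the sampling model. Our rules accelerate only after the
state is close to the saddle point, so the optimal number of updates at
moderate accuracy for nonquadratic costs remains open. Separate clocks
for the primal and dual variables and the projected dynamics for
inequality constraints are also not covered.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

This appendix proves three auxiliary results used above.

\begin{lemma}\thmtitle{Bounds on the potentials}\label{le:potentials}
  Let $J=[\alpha,\beta]$ with $0<\alpha<\beta$, and let $h>0$.
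  \begin{enumerate}
  \item $\varphi_J(h)\ge-\gamma_J\min\{\beta h,1\}$, and the mean of
    $\omega_J^0$ is $\sqrt{\alpha\beta}$.
  \item If $\beta\ge2\alpha$, then $\gamma_J\le4\sqrt{\alpha/\beta}$ and
    $\psi_J(h)\ge\ln(1+\alpha h)-9\sqrt{\alpha/\beta}$.
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  Write $\xi=\xi_{J^{-1}}$ and $\gamma=\gamma_J=\gamma_{J^{-1}}$.

  (i) By~\eqref{eq:pot0}, $\varphi_J(h)=g(\xi(h))-\gamma\ge-\gamma$. On
  $[0,1/\beta]$ this function is concave, with values $0$ and $-\gamma$
  at the endpoints. This gives the inequality. The mean follows from
  $\frac1\pi\int_0^\pi(u+v\cos\theta)^{-1}d\theta=(u^2-v^2)^{-1/2}$,
  applied with $u-v=1/\beta$ and $u+v=1/\alpha$.

  (ii) The first claim follows from $\artanh u\le u/(1-u^2)$. For the
  second, we use
  \begin{align*}
    W(t)+1\ge\ln(1+\max\{t+1,0\})\qquad\text{for all }t\in\real.
  \end{align*}
  This is immediate for $t\le1$. For $t=\cosh u$ with $u\ge0$, it
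  follows from $e^{W(t)+1}\ge e^{u+1}(1+e^{-u})\ge2+\cosh u$. Now
  $\xi(h)+1\ge\alpha h-\alpha/\beta$ when $h\ge1/\beta$. Hence
  $W(\xi(h))+1\ge\ln(1+\alpha h)-\alpha/\beta$ for all $h>0$. Since
  $e^{-\gamma}-\gamma\ge1-2\gamma$, formula~\eqref{eq:pot1} gives
  $\psi_J(h)\ge\ln(1+\alpha h)-\alpha/\beta-2\gamma$, and the claim
  follows.
\end{IEEEproof}

The next lemma is a dimension-uniform version of eigenvalue enclosures
of the type in~\cite{BS}.

\begin{lemma}\thmtitle{Uniform spectral enclosure}\label{le:spectrum}
  Consider all real matrices
  $T=\left[\begin{smallmatrix}H&A^\top\\-A&0\end{smallmatrix}\right]$,
  of any size, with $H$ symmetric, $I\preceq H\preceq\kappa I$, and
  $\sigma^2I\preceq AA^\top\preceq a^2I$. Their eigenvalues lie in the
  set $\Sigma$ of~\eqref{eq:Sigma}. Their resolvents are uniformly
  bounded on every compact set disjoint from $\Sigma$.
\end{lemma}
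\begin{IEEEproof}
  By compactness, it suffices to show that $\lambda\in\Sigma$ whenever a
  sequence of such matrices and of complex unit vectors $(x,z)$
  satisfies
  \begin{align*}
    Hx+A^\top z-\lambda x\to0,\qquad Ax+\lambda z\to0 .
  \end{align*}
  Along a subsequence, $\norm x^2\to X$, $\norm z^2\to Z$, and
  $x^*Hx\to\eta X$, with $X+Z=1$ and $\eta\in[1,\kappa]$. Taking inner
  products with $x$ and $z$, and norms in the second relation, gives
  \begin{align}\label{eq:balance}
    \eta X=\lambda X+\bar\lambda Z,\qquad|\lambda|^2Z\le a^2X .
  \end{align}
  If $\lambda$ is not real, then $X=Z$. So $\re\lambda=\eta/2\ge1/2$ and
  $|\lambda|\le a$, which is possible only for $a>1/2$.

  If $\lambda$ is real, then $\lambda=\eta X\in[0,\kappa]$, and we may
  assume $\lambda<1$. Then $x=-(H-\lambda I)^{-1}A^\top z+o(1)$. Hence
  $Z>0$ and $\lambda z=A(H-\lambda I)^{-1}A^\top z+o(1)$. It follows
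  that
  \begin{align*}
    \frac{\sigma^2}{\kappa-\lambda}\le\lambda\le\frac{a^2}{1-\lambda}.
  \end{align*}
  The first inequality gives $\lambda\ge1/q$. The second gives
  $\lambda\le2a^2$ if $\lambda\le1/2$.
\end{IEEEproof}

Our last lemma concerns rescaled Chebyshev polynomials of the second
kind.

\begin{lemma}\thmtitle{Chebyshev cycles}\label{le:chebyshev}
  For $n\ge1$ and $\Lambda>0$, let $n'=2n+1$, $\tau=n'^2/\Lambda$,
  $r_j=\Lambda\sin^2(j\pi/n')$, and
  $D(\lambda)=D_{n,\Lambda}(\lambda)=\prod_{j=1}^n(1-\lambda/r_j)$. Then
  \begin{enumerate}
  \item $D(\lambda)^2\le(1+\tau\lambda/4)^{-1}$ for
    $\lambda\in[0,\Lambda]$;
  \item $|D(\lambda)|^2\le e^{-\tau/16}$ for
    $\lambda\in\Sigma_{\rm osc}$, if $\tau\le2/a^2$;
  \item $|D(\lambda)|\le(8|\lambda|/\Lambda)^n$ for complex $\lambda$
    with $|\lambda|\ge\Lambda$.
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  The function $\sin(n'\theta)/(n'\sin\theta)$ is a polynomial of degree
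  $n$ in $\sin^2\theta$. Its constant, linear, and leading coefficients
  are $1$, $-(n'^2-1)/6$, and $(-4)^n/n'$. Comparing zeros shows that it
  equals $D(\Lambda\sin^2\theta)$. Using also $\sin(\pi/n')\ge2/n'$, we
  obtain
  \begin{align*}
    \sum_j\frac1{r_j}=\frac{n'^2-1}{6\Lambda}\ge\frac\tau8,\qquad
    \prod_jr_j=n'\Big(\frac\Lambda4\Big)^n,\qquad r_j\ge\frac4\tau .
  \end{align*}
  (i) If $\tau\lambda\le4$, all factors of $D$ are nonnegative and
  $D^2\le e^{-\tau\lambda/4}$. If $\tau\lambda\ge4$, the trigonometric
  form gives $D^2\le1/(\tau\lambda)$. Both bounds imply the claim.

  (ii) Here $r_j\ge2a^2$, so
  $|1-\lambda/r_j|^2\le1-1/r_j+a^2/r_j^2\le e^{-1/(2r_j)}$. Multiply
  over $j$.

  (iii) Multiply the inequalities $|1-\lambda/r_j|\le2|\lambda|/r_j$.
\end{IEEEproof}

\end{document}
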